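# A Sharp Phase Transition for Latent Groups in Functional-Coefficient Panel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the exact minimax separation at which the number of latent groups becomes estimable in functional-coefficient panel quantile regression with individual effects. Separation is measured by the smallest between-group standard deviation, which is positive when the group curves are affinely independent. We assume bounded regressors, a bounded number of groups, weak cross-sectional and temporal dependence, and group differences of Sobolev smoothness $s\ge2$. The number of subjects $N$ lies between a positive power of the panel length $T$ and $O(T^{2(s+1)/(3s)})$. The critical separation has order $(NT^2)^{-s/(4s+1)}$ and an explicit constant. At any fixed multiple above it, a polynomial-time estimator of the group number is uniformly consistent without knowledge of the smoothness or the noise level. At any fixed multiple below it, no estimator is. For two groups of comparable size and $N\le T^{2/3}$, the same boundary governs better-than-chance recovery of the memberships when $N\le T^{1/(2s)}$, and of the difference curve when $N\ge T^{1/(2s)}$. The proof rests on a general rank-estimation theorem for replicated random matrices which restricts only their first two moments.

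## 1 Introduction

Since Koenker and Bassett (1978), quantile regression has become a standard way to describe how covariates move different parts of a response distribution. Its panel version with subject-specific intercepts is studied by Koenker (2004), Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020), and more recently by Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). Functional-coefficient models (e.g., Cai and Xu, 2008) let the slopes vary smoothly with a state variable.

Latent groups offer a compromise between common and fully heterogeneous coefficients. Bonhomme and Manresa (2015), Su, Shi and Phillips (2016) and Chetverikov and Manresa (2022) treat parametric models, while Vogt and Linton (2017, 2020) and Chen (2019) cluster regression curves. Lu and Su (2017) and Li, Zhu and Zou (2022) study the choice of the group number, and Akgun and Okui (2025) give tests that remain valid when groups are not separated. Our starting point is Yang, Chen, Li and Li (2023), henceforth YCLL, who introduce latent groups into functional-coefficient panel quantile regression. They cluster subject-level local linear estimates and select the group number by a ratio criterion.

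Such results require the groups to be far enough apart. In YCLL, consistent clustering needs a distance of larger order than $T^{-2/5}$. Consistency of the group number uses a further condition that keeps the distance bounded away from zero. Neither requirement improves as subjects are added. This leaves open how small a group structure a panel can reveal, and how the answer depends on correlation across subjects.

Two literatures bear on this question. For detecting one smooth signal, Ermakov (1990) and Ingster (1993) obtain exact asymptotics. There the errors vanish only when the signal is infinitely larger than the minimax rate, and unknown smoothness costs an iterated logarithm (Spokoiny, 1996). Low-rank signals in large random matrices instead become consistently detectable at a finite critical strength (Baik, Ben Arous and Péché, 2005; Onatski, Moreira and Hallin, 2013; Banks et al., 2018; Perry et al., 2018). Such transitions have been extended to independent heavy-tailed entries by Ding, Hopkins and Steurer (2020), and to general Gaussian matrices and sums of suitably bounded independent matrices by Bandeira et al. (2024).

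In this paper, we show that latent groups of smooth curves have a transition of the second kind, located by the extremal problem of the first. Under the assumptions of Section 4.1, we obtain three results.

1. The group number can be estimated uniformly consistently above the explicit separation $\zeta_*$ in (2.5), and cannot below it. For twice differentiable curves, $\zeta_*\asymp T^{-4/9}N^{-2/9}$ and $N$ may be as large as $O(T)$.
2. One estimator works above the boundary for all smoothness orders in a bounded range, all radii and all admissible dependence patterns. Cross-sectional correlation enters the constant, whereas serial correlation does not.
3. For two groups of comparable size and $N\le T^{2/3}$, the memberships or the difference curve, depending on the size of $N$, become estimable better than by chance at the same boundary.

The estimator computes coefficient matrices on $O(\log T)$ time blocks and multiplies matrices from different blocks. Unbiased estimation of spectral moments follows Kong and Valiant (2017) and Thépaut and Verzelen (2021). Products of logarithmic length are used by Ding, Hopkins and Steurer (2020). Our new tool is Theorem 4.4, which identifies the rank once the squared singular values exceed the Frobenius norm of the noise covariance by a fixed factor. It needs no independence between entries, no separable covariance and no moments beyond the second.

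Section 2 presents the model and Section 3 the estimators. Section 4 states the assumptions and theorems, and Section 5 concludes. All proofs are in Appendices A and B.

## 2 Model structure

We observe $(Y_{it},X_{it})\in\mathbb R\times\mathbb R^d$ and a common index $Z_t\in[0,1]$, for $i\le N$ and $t\le T$. At a fixed level $0<\tau<1$,
$$Y_{it}=X_{it}^\top\beta_i(Z_t)+\alpha_i+e_{it},\qquad \mathsf P(e_{it}\le0\mid X_{it},Z_t)=\tau .\tag{2.1}$$
The effects $\alpha_i$ and curves $\beta_i$ are non-random. The curves take $R_0$ distinct values $\gamma_1,\dots,\gamma_{R_0}$, which define the groups. No group structure is imposed on the effects or the error distributions.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$ norm of a function or the operator norm of a matrix.

**Separation.** A *contrast* is a vector $a\in\mathbb R^N$ that is constant on groups and satisfies $\sum_ia_i=0$ and $\sum_ia_i^2=N$. For $R_0\ge2$, define
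$$g_a=\frac1N\sum_{i=1}^Na_i\beta_i,\qquad \zeta=\min_a\|g_a\|.\tag{2.2}$$
Thus $\zeta^2$ is the $(R_0-1)$-th eigenvalue of the cross-sectional covariance operator of the curves. For two groups of sizes $N_1$ and $N_2$, we have $\zeta=\sqrt{N_1N_2}\,\|\gamma_1-\gamma_2\|/N$. In general, $\zeta>0$ exactly when the group curves are affinely independent.

**Smoothness.** Fix an orthonormal basis $\phi_0,\phi_1,\dots$ of $L_2[0,1]$ with frequencies $0\le\mu_0\le\mu_1\le\cdots$. For a function $g$ with coefficients $g_j=\int g\phi_j$, let $\|g\|_s^2=\sum_j\mu_j^{2s}|g_j|^2$. We consider configurations with
$$\max_a\|g_a\|_s\le L.\tag{2.3}$$

**Noise level.** Let $\bar X_{it}=(1,X_{it}^\top)^\top$. Let $f$ be the density of $Z_t$ and $f_i(\cdot\mid x,z)$ the conditional density of $e_{it}$. Put
$$\Omega_i(z)=f(z)\,\mathsf E\big[f_i(0\mid X_{it},Z_t)\bar X_{it}\bar X_{it}^\top\mid Z_t=z\big],$$
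$$\psi_{it}=(0,I_d)\,\Omega_i(Z_t)^{-1}\bar X_{it}\,[\tau-I(e_{it}\le0)].$$
The vector $\psi_{it}$ is the influence function of the subject-level slope estimate. Define
$$\Sigma_{ij}(z)=f(z)\,\mathsf E[\psi_{it}\psi_{jt}^\top\mid Z_t=z],\qquad \omega^2=\frac1N\sum_{i,j=1}^N\int_0^1\|\Sigma_{ij}(z)\|_F^2\,dz.\tag{2.4}$$

The critical separation is
$$\zeta_*=\sqrt{4s+1}\;L\,\Lambda_*^{-s},\qquad \Lambda_*=\left[\frac{2\pi(2s+1)(4s+1)L^4NT^2}{\omega^2}\right]^{1/(4s+1)}.\tag{2.5}$$
For $s=2$, this is $\zeta_*=3L\,[\omega^2/(90\pi L^4NT^2)]^{2/9}$.

## 3 Estimation methodology

The inputs are upper bounds $\bar R\ge2$ on $R_0$ and $\bar s\ge2$ on $s$, the constant $c_0$ of Section 4.1, and a margin $\kappa>1$. Set
$$\bar q=\bar R-1,\qquad k=\Big\lceil\frac{\log T}{\log\kappa}\Big\rceil,\qquad \ell=2k\bar q,\qquad K=\Big\lceil\frac{\ell}{1-\kappa^{-1/2}}\Big\rceil .$$
Estimators are defined arbitrarily when a required inverse does not exist.

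### 3.1 Preliminary estimation

Let $J=\lceil\log^2T\rceil$ and $n_0=\lfloor T/J^2\rfloor$. Split the dates $J,2J,\dots,3n_0J$ into sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of size $n_0$. From the later dates, form blocks $\mathcal B_1,\dots,\mathcal B_K$ of $n_1=\lfloor(T-3n_0J)/K\rfloor-J$ consecutive dates, each preceded by a gap of length $J$. Then $Kn_1/T\to1$.

Divide $[0,1]$ into $\lceil T^{1/5}\rceil$ equal intervals. Let $\tilde b_i=(\tilde\alpha_i,\tilde\beta_i^\top)^\top$ minimise
$$\sum_{t\in\mathcal T_1}\rho_\tau\big(Y_{it}-\bar X_{it}^\top b(Z_t)\big),\qquad \rho_\tau(u)=u[\tau-I(u\le0)],$$
over functions $b$ that are affine on each interval and have all coordinates bounded by $c_0$. Write $\tilde e_{it}=Y_{it}-\bar X_{it}^\top\tilde b_i(Z_t)$.

Let $\mathcal K(z,z')$ be the kernel of the $L_2$ projection onto functions that are affine on each of $\lceil T^{1/7}\rceil$ equal intervals. With $h=T^{-2/7}$, put
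$$\tilde\Omega_i(z)=\frac1{2hn_0}\sum_{t\in\mathcal T_2}\mathcal K(z,Z_t)\,I(|\tilde e_{it}|\le h)\,\bar X_{it}\bar X_{it}^\top .$$
Define $\tilde\psi_{it}$ as $\psi_{it}$, using $\tilde\Omega_i$ and $\tilde e_{it}$. We estimate $\omega$ by thresholding, as in Bickel and Levina (2008):
$$\tilde\Sigma_{ij}(z)=\frac1{n_0}\sum_{t\in\mathcal T_3}\mathcal K(z,Z_t)\tilde\psi_{it}\tilde\psi_{jt}^\top,\qquad \tilde s_{ij}^2=\int\|\tilde\Sigma_{ij}\|_F^2,\qquad \tilde\omega^2=\frac1N\sum_{i,j}\tilde s_{ij}^2\,I(\tilde s_{ij}>T^{-1/8}).$$

### 3.2 Estimation of the group number

We use the Ermakov–Ingster weights
$$w_j=\big(1-(\mu_j/\Lambda)^{2r}\big)_+,\qquad 2\le r\le\bar s+1,\qquad \max\Big\{T^{1/(4\bar s)},\frac{N}{T^{2/3}\log T}\Big\}\le\Lambda\le T^{1/3}\log T.\tag{3.1}$$
Let $D$ be the number of positive weights. For block $b$, form the $N\times dD$ matrix whose $i$-th row lists the one-step estimates
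$$\sqrt{w_j}\,\Big[\int_0^1\tilde\beta_i\phi_j+\frac1{n_1}\sum_{t\in\mathcal B_b}\tilde\psi_{it}\,\phi_j(Z_t)\Big],\qquad 0\le j<D.$$
Subtract from each column its mean, and divide the matrix by $\sqrt\nu$, where $\nu=\kappa\tilde\omega\sqrt N|w|/T$. Call the result $M_b$.

A polynomial $P$ of degree at most $K$ has a unique *polar form* $\mathbb U[P](M_1,\dots,M_K)$. This function is symmetric, is affine in each argument, and equals $P(M)$ when all arguments equal $M$. For a product of copies of $M$, it is the average over all assignments of distinct blocks to the factors.

Let $\mathsf e_q$ be the $q$-th elementary symmetric function, with $\mathsf e_0=1$. Let $P_q(M)$ be $\mathsf e_q$ of the eigenvalues of $(MM^\top)^k$, a polynomial of degree $2kq$ in $M$. Define
$$\hat P_q=\mathbb U[P_q](M_1,\dots,M_K),\qquad \hat q=\arg\max_{0\le q\le\bar q}\ \kappa^{-kq}\,|\hat P_q|.\tag{3.2}$$
Let $\mathcal W$ consist of the $O(\log^3T)$ weights in (3.1) for which $r$ and $\log\Lambda$ are integer multiples of $1/\log T$. Our estimator is
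$$\hat R=1+\max_{w\in\mathcal W}\hat q(w).\tag{3.3}$$

To compute it, let $Q(S)$ be the sum of $M_{b_1}M_{b_2}^\top M_{b_3}\cdots$ over all orderings of a set $S\subset\{1,\dots,K\}$. All $2^K$ such matrices follow by recursion on the last factor. By Newton's identities, $\hat P_q$ is a linear combination of products of $\operatorname{tr}Q(S)$ over at most $q$ disjoint sets. There are $O(\bar R^K)$ such products. Since $K=O(\log T)$, the cost is polynomial in $N$ and $T$ for fixed $\kappa$ and $\bar R$.

### 3.3 Estimation of memberships and the difference curve

Suppose here that $R_0=2$ and that $s$ and $L$ are given. Take $r=s$, and let $\Lambda$ be $\Lambda_*$ evaluated at $\tilde\omega$. Compute
$$F=\mathbb U[(MM^\top)^k],\qquad x=F\xi/\|F\|_F,$$
where $\mathbb U$ acts entrywise and $\xi$ is an independent standard normal vector. For a large constant $B$, draw labels $\hat\varepsilon_i\in\{-1,1\}$ with conditional means $B^{-1}\sqrt Nx_i\,I(\sqrt N|x_i|\le B)$.

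The same construction with $(M^\top M)^k$ gives a vector $(x'_j)_{j<D}$, with $x'_j\in\mathbb R^d$. We estimate the direction of $\gamma_1-\gamma_2$ by $\hat g=\sum_j\sqrt{w_j}\,x'_j\phi_j$.

## 4 Main asymptotic theory

### 4.1 Technical assumptions

Limits are taken as $T\to\infty$, and $c_0\ge1$ is fixed. Write $V_{it}=(X_{it},e_{it})$.

**Assumption 1.** *The process $(Z_t,V_{1t},\dots,V_{Nt})$ is strictly stationary and absolutely regular, with mixing coefficient at lag $l$ at most $c_0\exp(-l/c_0)$. We have $c_0^{-1}\le f\le c_0$. For $l\ne0$, the pair $(Z_t,Z_{t+l})$ has a density bounded by $c_0$.*

**Assumption 2.** *There are numbers $\varrho_{ij}(l)=\varrho_{ji}(-l)\ge0$ with $\max_i\sum_j\sum_{l\in\mathbb Z}\varrho_{ij}(l)\le c_0$ such that*
$$\big|\mathsf E[H(V_{it},Z_t)\,H'(V_{j,t+l},Z_{t+l})\mid Z_t,Z_{t+l}]\big|\le\varrho_{ij}(l).$$
*This holds whenever both factors are bounded and, given the index at their own date, have mean zero and variance at most one.*

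**Assumption 3.** *For all $i$ and $j$:*

*(i) $|X_{it}|\le c_0$. The density $f_i(u\mid x,z)$ is bounded by $c_0$, is $c_0$-Lipschitz in $u$, and is at least $c_0^{-1}$ at $u=0$.*

*(ii) $\Omega_i(z)\succeq c_0^{-1}I$ and $\|\Omega_i''(z)\|\le c_0$, and $\Sigma_{ij}$ is $c_0$-Lipschitz.*

*(iii) $|\alpha_i|\le c_0$, $|\beta_i(z)|\le c_0$ and $|\beta_i''(z)|\le c_0\log T$.*

**Assumption 4.** *The basis satisfies $\mu_j=\pi j+O(1)$ and $\sup_z|\phi_j^{(m)}(z)|=O((1+j)^m)$ for $0\le m\le3$. Moreover, $D^{-1}\sum_{j<D}\phi_j^2\to1$ in $L_1[0,1]$ as $D\to\infty$.*

**Assumption 5.** *The numbers $s\in[2,\bar s]$ and $L>0$ are fixed, and $T^{1/c_0}\le N\le c_0T^{2(s+1)/(3s)}$.*

**Remark 4.1.** Assumption 2 holds, for example, if $V_{it}$ is a function of $Z_t$ and a Gaussian vector, where these vectors are jointly Gaussian, independent of the index, and have summable canonical correlations over subjects and dates.

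Assumption 4 holds for the trigonometric and cosine bases. It also holds for the eigenfunctions of the fourth derivative with free boundary conditions. For that basis, $\|g\|_s^2=\int|g''|^2$ at $s=2$, with no boundary restriction on $g$.

Compared with YCLL, we ask for bounded regressors, stronger dependence conditions, smoother nuisance functions and a narrower range of $N$ than their group-number theorem allows.

### 4.2 Asymptotic properties

Let $\mathcal P_T$ be the laws satisfying (2.1) and Assumptions 1–3 with $R_0\le\bar R$. Let $\mathcal P_T(c)$ contain those with $R_0=1$, together with those satisfying (2.3) and $\zeta\ge c\,\zeta_*$. Here $\zeta_*$ is evaluated at each law's own $\omega$.

**Theorem 4.1.** *Suppose that Assumptions 4 and 5 hold, $c>1$ and $1<\kappa\le\sqrt c$. Then*
$$\sup_{\mathcal P_T(c)}\mathsf P(\hat R\ne R_0)\to0\qquad\text{and}\qquad\sup_{\mathcal P_T}\mathsf P(\hat R>R_0)\to0 .$$

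The next theorem shows that the constant in (2.5) cannot be lowered.

**Theorem 4.2.** *Suppose that Assumptions 4 and 5 hold and $0<c<1$. Fix $\omega_0>0$, and let $c_0$ be large enough in terms of $\omega_0$, $\tau$ and $d$. Then*
$$\liminf_{T\to\infty}\ \inf_{\check R}\ \sup_{\mathcal P_T(c),\ \omega=\omega_0}\mathsf P(\check R\ne R_0)\ \ge\ \tfrac14\sqrt{1-c^4},$$
*where the infimum is over all estimators.*

**Remark 4.2.** The estimator $\hat R$ does not use $s$, $L$ or $\omega$, so adaptation does not move the boundary. The lower bound treats the individual effects and the error law as known, so these do not move it either.

Sharpness is meant in the minimax sense for a given $\omega$. For a particular covariance pattern, reweighting the subjects might do better. If three or more group curves are affinely dependent, then $\zeta=0$, and we claim only that $\hat R$ does not overestimate $R_0$.

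For recovery, let $\mathcal Q_T(c)$ contain the laws in $\mathcal P_T(c)$ with two groups, each of size at least $N/3$. Their contrast $a$ is unique up to sign. Define the overlaps
$$O_1=\Big|\frac1N\sum_ia_i\hat\varepsilon_i\Big|,\qquad O_2=\frac{|\langle\hat g,g_a\rangle|}{\|\hat g\|\,\|g_a\|},$$
with $O_2=0$ if $\hat g=0$.

**Theorem 4.3.** *Suppose that Assumptions 4 and 5 hold.*

*(i) Let $c>1$, $1<\kappa\le\sqrt c$ and $N\le T^{2/3}$, and use the estimators of Section 3.3. For each $c_1>0$ and every sufficiently large $B$,*
$$\liminf_{T\to\infty}\ \inf_{\mathcal Q_T(c),\ T\zeta^2\ge c_1}\mathsf E\,O_1>0.$$
*If $N\ge T^{1/(2s)}$, then $\liminf_T\inf_{\mathcal Q_T(c)}\mathsf E\,O_2>0$.*

*(ii) Let $0<c<1$ and let $c_0$ be as in Theorem 4.2. Then $\inf_{\mathcal Q_T(c)}\mathsf E(O_1+O_2)\to0$ for all estimators $\hat\varepsilon$ and $\hat g$.*

**Remark 4.3.** We have $T\zeta_*^2\asymp(T^{1/(2s)}/N)^{2s/(4s+1)}$. When $N\le T^{1/(2s)}$, the condition $T\zeta^2\ge c_1$ is therefore automatic for small $c_1$, and $\zeta_*$ is the exact boundary for better-than-chance classification. When $N\gg T^{1/(2s)}$, the groups can be counted at a separation below $T^{-1/2}$, the parametric accuracy available from one subject.

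The upper bounds come from a result that does not involve quantile regression. For a covariance matrix $\Gamma$ on $\mathbb R^N\otimes\mathbb R^p$, define the norm
$$|\Gamma|_\diamond=\max\Big\{\sup_{|x|=1}\|(x^\top\otimes I_p)\Gamma\|_F,\ \sup_{|y|=1}\|(I_N\otimes y^\top)\Gamma\|_F\Big\}.$$
It measures how much of $\|\Gamma\|_F$ a single row or column direction can carry. It satisfies
$$|\Gamma|_\diamond\le\min\big\{\|\Gamma\|_F,\ \|\Gamma\|\sqrt{N\vee p}\big\}.\tag{4.1}$$

**Theorem 4.4.** *Let $\kappa>1$, $k\ge2$, $\bar q\ge1$, $\ell=2k\bar q$ and $K>\ell$. Let $M_1,\dots,M_K$ be independent real $N\times p$ random matrices with $\mathsf EM_b=\Theta+\Delta_b$. Suppose that $\Theta$ has rank at most $\bar q$ and squared singular values $\lambda_1\ge\lambda_2\ge\cdots$. Viewing matrices as vectors, suppose that for every $b$,*
$$\operatorname{Cov}(M_b)+K\,\Delta_b\otimes\Delta_b\preceq(K-\ell)\,\Gamma,\qquad \|\Gamma\|_F\le1,\qquad |\Gamma|_\diamond\le\eta\le(2\bar q\ell^2)^{-20}.\tag{4.2}$$
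*Then, for a constant $A$ depending only on $\bar q$, the estimator (3.2) satisfies*
$$\mathsf P\Big(\#\{r:\lambda_r\ge\kappa^2\}\le\hat q\le\#\{r:\lambda_r\ge\kappa^{1/2}\}\Big)\ge1-A\ell^A(\eta+\kappa^{-k}).$$

**Remark 4.4.** When $K$ is much larger than $\ell$, one can take $\Gamma$ close to the covariance of the average of unbiased, identically distributed replicates. If that average has independent entries of variance $v$, then $\|\Gamma\|_F\approx v\sqrt{Np}$, the classical threshold for a rectangular spiked matrix. In general, the Frobenius norm of the covariance takes over this role.

## 5 Conclusion

We have located the minimax boundary for counting affinely independent latent groups in functional-coefficient panel quantile regression, under weak dependence and the growth condition in Assumption 5. Any fixed multiple above the boundary is attainable adaptively and in polynomial time.

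The degree of that polynomial grows as $\kappa\downarrow1$. The estimator is designed to establish the boundary, and we make no claim about its finite-sample performance. Larger cross-sections, affinely dependent curves and the optimal overlap above the boundary remain open here.

## References

Akgun, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

Bandeira, A. S., G. Cipolloni, D. Schröder and R. van Handel (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Banks, J., C. Moore, R. Vershynin, N. Verzelen and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* 64, 4872–4894.

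Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics* 14, 187–214.

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Cai, Z. and X. Xu (2008). Nonparametric quantile estimations for dynamic smooth coefficient models. *Journal of the American Statistical Association* 103, 1595–1608.

Chen, J. (2019). Estimating latent group structure in time-varying coefficient panel data models. *Econometrics Journal* 22, 223–240.

Chetverikov, D. and E. Manresa (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

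Ding, J., S. B. Hopkins and D. Steurer (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *Advances in Neural Information Processing Systems* 33.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications* 35, 667–679.

Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics* 218, 178–215.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Mathematical Methods of Statistics* 2.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics* 170, 76–91.

Koenker, R. (2004). Quantile regression for longitudinal data. *Journal of Multivariate Analysis* 91, 74–89.

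Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics* 45, 2218–2247.

Li, Z., X. Zhu and C. Zou (2022). Consistent selection of the number of groups in panel models via cross-validation. arXiv:2209.05474.

Lu, X. and L. Su (2017). Determining the number of groups in latent panel structures with an application to income and democracy. *Quantitative Economics* 8, 729–760.

Mingo, J. A. and R. Speicher (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis* 262, 2272–2288.

Onatski, A., M. J. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41, 1204–1231.

Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics* 46, 2416–2451.

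Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24, 2477–2498.

Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

Thépaut, S. and N. Verzelen (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Vogt, M. and O. Linton (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society B* 79, 5–27.

Vogt, M. and O. Linton (2020). Multiscale clustering of nonparametric regression curves. *Journal of Econometrics* 216, 305–325.

Yang, X., J. Chen, D. Li and R. Li (2023). Functional-coefficient quantile regression for panel data with latent group structure. arXiv:2303.13218.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22, 94–116.

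## Appendix A: Proofs of the main asymptotic theorems

The constant $C$ may change between appearances. All constants and $o(1)$ terms are uniform over $\mathcal P_T$ and over the weights in (3.1).

The $3n_0$ preliminary dates and the $K$ blocks are separated by lags of at least $J$. By absolute regularity, their joint law is within total variation distance $Tc_0\exp(-J/c_0)=o(1)$ of the product of their marginal laws (Yu, 1994). In the upper bounds we may therefore treat them as independent.

We first state five lemmas, which are proved in Appendix B.

**Lemma A.1.** *Let $b_i=(\alpha_i,\beta_i^\top)^\top$. Under Assumptions 1–3 and 5, $C^{-1}\le\omega\le C$. With probability tending to one,*
$$\max_i\sup_z|\tilde b_i-b_i|\le\delta_1:=T^{-2/5}\log^CT,\qquad \max_i\sup_z\|\tilde\Omega_i-\Omega_i\|\le\delta_2:=T^{-2/7}\log^CT,$$
*and $|\tilde\omega^2-\omega^2|\le CT^{-1/8}$.*

For a weight $w$, let $\Theta$ have $i$-th row $\big(\sqrt{w_j/\nu}\int(\beta_i-\bar\beta)\phi_j\big)_{j<D}$, where $\bar\beta=N^{-1}\sum_i\beta_i$.

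**Lemma A.2.** *Suppose that Assumptions 1–5 hold. Condition on preliminary estimates satisfying Lemma A.1. For large $T$ and every weight in (3.1), the matrices $M_b$ satisfy (4.2) with*
$$\eta=C(N\wedge D)^{-1/2}+\big(T^{-4/5}\sqrt{ND}+T^{-13/35}\sqrt{N/D}\big)\log^CT\le T^{-1/C}.$$

The remaining lemmas assume the conditions of Theorem 4.4. Let $\Xi_b=M_b-\Theta$. Let $G=(G_1+\mathrm iG_2)/\sqrt2$, where $G_1$ and $G_2$ are independent centred real Gaussian matrices with covariance $\Gamma$. Transposes never involve complex conjugation.

**Lemma A.3.** *Every polynomial $P$ of degree at most $\ell$ satisfies*
$$\mathsf E\,|\mathbb U[P](\Xi_1,\dots,\Xi_K)|^2\le3\,\mathsf E|P(G)|^2.$$

A *chain* is obtained by applying a non-empty alternating product of $G$ and $G^\top$ to a real unit vector. It is *closed* if the result is then paired with another real unit vector. It is *free* if the result is left as a vector in $\mathbb C^N$.

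**Lemma A.4.** *Let $H$ be the tensor product of $n$ chains, of which $n_{\rm f}$ are free, and $n_{\rm t}$ traces $\operatorname{tr}(GG^\top)^j$ with exponents $j\ge2$. If $H$ has total degree $m\le\ell$, then*
$$\mathsf E\|H\|_F^2\le3\,(2m)^{n_{\rm t}}(2m\eta)^{n}N^{n_{\rm f}/2}.$$

**Lemma A.5.** *Let $\Theta=\sqrt\lambda\,uv^\top$, with unit vectors $u,v$ and $\lambda\ge\kappa$. Let $F=\mathbb U[(MM^\top)^k]$. Then*
$$\mathsf E(\lambda^{-k}u^\top Fu-1)^2\le C\ell^5\eta.$$
*If also $\kappa^k\ge N$ and $\eta\sqrt N\le A_0\lambda$, then $\mathsf E\|F\|_F^2\le C\lambda^{2k}$, with $C$ depending only on $\kappa$ and $A_0$.*

**Proof of Theorem 4.4.** Let $u_r,v_r$ be the singular vectors of $\Theta$ with non-zero singular value. For a complex vector $\sigma$, put $\Theta(\sigma)=\sum_r\sigma_ru_rv_r^\top$ and
$$R_q(\sigma,x)=P_q(\Theta(\sigma)+x)-\sum_{a=0}^q\mathsf e_a(\sigma_1^{2k},\sigma_2^{2k},\dots)\,P_{q-a}(x).$$

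*Step 1: all $|\sigma_r|=1$.* Newton's identities express $P_q(M)$ as a fixed linear combination of products of at most $q$ traces $\operatorname{tr}(MM^\top)^{kj}$. Substitute $M=\Theta(\sigma)+G$ and expand each trace into words in the two letters.

Keeping only the words in which no trace contains both letters amounts to adding the power sums of the two spectra. This gives exactly the sum subtracted in $R_q$.

Each remaining word has $n\ge1$ maximal runs of $G$ within its mixed traces. At most $2^q\ell^{2n}$ words have a given $n$. A run of $\Theta(\sigma)$ is a sum of at most $\bar q$ outer products of real unit vectors, with coefficients of modulus one. Hence the word is a sum of at most $\bar q^{\,n+q}$ terms of the form in Lemma A.4, each with $n$ closed chains, at most $q$ traces and a coefficient of modulus one. By Minkowski's inequality and (4.2),
$$\big(\mathsf E|R_q(\sigma,G)|^2\big)^{1/2}\le A\ell^{q/2}\sum_{n\ge1}\big(\bar q\ell^2\sqrt{2\ell\eta}\big)^n\le A\ell^A\sqrt\eta,\tag{A.1}$$
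where $A$ is enlarged as needed. Lemma A.4 also gives $\mathsf E|P_q(G)|^2\le A\ell^A$.

*Step 2: the actual singular values.* By the Cauchy–Binet formula, $P_q(M)$ is a polynomial of degree $2k$ in the $q\times q$ minors of $M$. Each minor is affine in each $\sigma_r$. Therefore $R_q$ has degree at most $2k$ in each $\sigma_r$, and total degree at most $2kq$.

Its coefficients in $\sigma$ are Fourier coefficients on the torus $|\sigma_r|=1$, so each obeys (A.1). There are at most $(2k+1)^{\bar q}$ of them. At $\sigma_r=\sqrt{\lambda_r}$, every monomial that occurs is at most
$$\Pi_q=\prod_{r\le q}(1\vee\lambda_r)^k.$$
By uniqueness, the polar form is linear in $P$ and commutes with translation by $\Theta$. Lemma A.3 thus gives
$$\hat P_q=\sum_{a=0}^q\mathsf e_a(\lambda_1^k,\lambda_2^k,\dots)\,\xi_{q-a}+\hat R_q,\qquad \mathsf E\hat R_q^2\le A\ell^A\eta\,\Pi_q^2,\qquad \mathsf E\xi_j^2\le A\ell^A,$$
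where $\xi_j=\mathbb U[P_j](\Xi_1,\dots,\Xi_K)$ and $\xi_0=1$.

*Step 3: the maximiser.* We may assume $\kappa^{k/2}\ge2^{\bar q+3}$, since otherwise the claim is trivial for large $A$. By Chebyshev's inequality, with the stated probability,
$$|\hat R_q|\le\Pi_q/4\quad\text{and}\quad|\xi_q|\le2^{-\bar q-3}\kappa^{k/2}\qquad\text{for all }0\le q\le\bar q.$$
Since $\mathsf e_a(\lambda_1^k,\dots)\le\binom{\bar q}a\Pi_a$, on this event
$$|\hat P_q|<\tfrac12\kappa^{k/2}\Pi_q\quad\text{for all }q,\qquad \hat P_q\ge\tfrac12\Pi_q\quad\text{if }q=0\text{ or }\lambda_q\ge\kappa^{1/2}.\tag{A.2}$$
The second bound uses $\mathsf e_q(\lambda_1^k,\dots)\ge\Pi_q$ and $\Pi_a\le\kappa^{-k/2}\Pi_q$ for $a<q$.

Let $q_-=\#\{r:\lambda_r\ge\kappa^2\}$ and $q_+=\#\{r:\lambda_r\ge\kappa^{1/2}\}$. The sequence $\kappa^{-kq}\Pi_q$ grows by a factor of at least $\kappa^k$ at each step up to $q_-$. It falls by a factor of at least $\kappa^{k/2}$ at each step after $q_+$. By (A.2), the criterion at any $q<q_-$ is smaller than at $q_-$, and at any $q>q_+$ it is smaller than at $q_+$. ∎

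For the other theorems we need some facts about the weights. Riemann sums give
$$\sum_jw_j\sim\frac{2r\Lambda}{\pi(2r+1)},\qquad \sum_j\mu_j^{2r}w_j\sim\frac{\Lambda^{2r}}{4r+1}\sum_jw_j,\qquad |w|^2\sim\frac{4r}{4r+1}\sum_jw_j.\tag{A.3}$$
If $r\to s$ and $\Lambda/\Lambda_*\to1$, substitution in (2.5) yields
$$\frac{\omega|w|}{T\sqrt N}\sim\frac{4s}{4s+1}\zeta_*^2,\qquad L^2\Lambda^{-2s}\sim\frac{\zeta_*^2}{4s+1}.\tag{A.4}$$
Assumption 5 gives
$$C^{-1}T^{2/(4s+1)}\le\Lambda_*\le CT^{2/(3s)},\qquad N/\Lambda_*\asymp\Lambda_*^{4s}/T^2\le CT^{2/3}.$$
Hence any $\Lambda\sim\Lambda_*$ lies in the range (3.1) for large $T$.

**Proof of Theorem 4.1.** Condition on preliminary estimates satisfying Lemma A.1. By Lemma A.2 and a union bound, the conclusion of Theorem 4.4 holds for all $w\in\mathcal W$ with probability at least $1-T^{-1/C}\log^CT$. The columns of $\Theta$ are centred and constant on groups, so $\Theta$ has rank at most $R_0-1$. Thus $\hat R\le R_0$.

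Now suppose $R_0\ge2$ and $\zeta\ge c\zeta_*$. Choose $w\in\mathcal W$ with $r\ge s$, $r\to s$ and $\Lambda/\Lambda_*\to1$. Then $w_j\ge1-(\mu_j/\Lambda)^{2s}$ for all $j$. By (2.3) and (A.4), every contrast satisfies
$$\sum_jw_j|g_{a,j}|^2\ge\zeta^2-L^2\Lambda^{-2s}\ge(1+o(1))\frac{4s}{4s+1}\zeta^2.\tag{A.5}$$
For the unit vector $a/\sqrt N$, we have $|\Theta^\top a|^2/N=N\nu^{-1}\sum_jw_j|g_{a,j}|^2$. The contrasts span a space of dimension $R_0-1$, so
$$\lambda_{R_0-1}\ge(1+o(1))\frac{\zeta^2}{\kappa\zeta_*^2}\ge(1+o(1))\kappa^3.\tag{A.6}$$
This exceeds $\kappa^2$ for large $T$, and therefore $\hat q(w)=R_0-1$. ∎

**Proof of Theorem 4.2.** We use the second-moment method, combining the Ermakov–Ingster prior on the curve with random signs on the subjects.

*Step 1: a submodel.* The density $f_0(u)=\tau(1-\tau)\exp\{-\rho_\tau(u)\}$ has $\tau$-quantile zero and Fisher information $f_0(0)^2/[\tau(1-\tau)]$. Convolve it with a normal density of small variance. Shift and rescale the result to a density $f_e$ with $\tau$-quantile zero and
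$$\sqrt d\,\tau(1-\tau)/f_e(0)^2=\omega_0.$$
Convolution does not increase Fisher information, and the convolved densities converge uniformly to $f_0$. Hence, for any $\iota>0$, we can arrange that the information of $f_e$ satisfies
$$\mathcal I\le(1+\iota)\sqrt d/\omega_0.$$
The supremum and Lipschitz constant of $f_e$ are bounded independently of $\iota$. Since $\log f_0$ is Lipschitz, we also have $|f_e^{(m)}|\le C_mf_e$ for every $m$.

Let all $Z_t$, $X_{it}$ and $e_{it}$ be independent, with $Z_t$ uniform on $[0,1]$, $X_{it}$ uniform on $\{-1,1\}^d$ and $e_{it}\sim f_e$. Set $\alpha_i=0$. Then $\omega=\omega_0$. Let $\mathsf P_0$ be the law with all $\beta_i=0$, which has one group.

*Step 2: a prior.* Choose $c'\in(c,1)$ and $\iota$ so that $u:=(1+\iota)c'^2<1$. Take $w$ with $r=s$ and $\Lambda=\Lambda_*$, and put
$$v_j=\frac{c'^2\zeta_*^2\,w_j}{\sum_lw_l},\qquad \theta=\sum_j\sqrt{v_j/d}\;\xi_j\phi_j,\qquad \beta_i=\varepsilon_i\theta .$$
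Here the $\varepsilon_i$ and the coordinates of the $\xi_j\in\{-1,1\}^d$ are independent random signs. By (A.3) and (A.4),
$$\|\theta\|=c'\zeta_*,\qquad \|\theta\|_s\sim c'L,\qquad |v|\sim\frac{c'^2\omega_0}{T\sqrt N}.\tag{A.7}$$
Let $\mathcal A$ be the event that
$$\sup_z|\theta|\le b_T:=\zeta_*\log T,\qquad \sup_z|\theta''|\le\log T,\qquad |\bar\varepsilon|\le N^{-1/4}.$$
The coordinates of $\theta(z)$ and $\theta''(z)$ are sub-Gaussian, with variance proxies $C\zeta_*^2$ and $C\Lambda_*^4\zeta_*^2\le C$. Hoeffding's inequality on a grid of mesh $T^{-2}$, together with the derivative bounds in Assumption 4, shows that $\mathcal A$ has probability tending to one.

On $\mathcal A$ we have $g_a=\pm\sqrt{1-\bar\varepsilon^2}\,\theta$. The law therefore belongs to $\mathcal Q_T(c)$ for large $T$. Let $\bar{\mathcal L}$ be the likelihood ratio against $\mathsf P_0$, averaged over the prior conditioned on $\mathcal A$.

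*Step 3: the second moment.* The function
$$\Psi(x,y)=\int\frac{f_e(e-x)f_e(e-y)}{f_e(e)}\,de$$
is smooth, equals one on both axes, and has mixed second derivative $\mathcal I$ at the origin. Averaging over the symmetric $X_{it}$ removes the cubic terms of its expansion. For two draws $(\varepsilon,\theta)$ and $(\varepsilon^\circ,\theta^\circ)$ in $\mathcal A$, we obtain
$$\mathsf E_X\Psi\big(\varepsilon_iX^\top\theta(z),\varepsilon_i^\circ X^\top\theta^\circ(z)\big)\le\exp\big\{\mathcal I\varepsilon_i\varepsilon_i^\circ\,\theta(z)^\top\theta^\circ(z)+Cb_T^4\big\}.$$

Let $S=\sum_i\varepsilon_i\varepsilon_i^\circ$. By (A.4) and Assumption 5, both $Nb_T^2$ and $NTb_T^4$ tend to zero. Multiply the last bound over $i$, integrate over $z$ using $\exp(x)\le1+x+x^2$ for $|x|\le1$, and raise the result to the power $T$. The two likelihood ratios then satisfy
$$\mathsf E_0[\mathcal L\mathcal L^\circ]\le\mathcal M:=\exp\big\{T\mathcal IS\langle\theta,\theta^\circ\rangle+CNTb_T^4(1+S^2/N)\big\}.$$

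Take $p\ge1$ with $pu<1$, and average over the unconditioned prior. Integrating the signs $\xi_j$ first, with $\cosh x\le\exp(x^2/2)$ and (A.7), gives
$$\mathsf E\mathcal M^p\le(1+o(1))\,\mathsf E\exp\Big\{(p^2u^2+o(1))\frac{S^2}{2N}\Big\}\le(1-p^2u^2)^{-1/2}+o(1).\tag{A.8}$$
The last step holds because $S/\sqrt N$ is sub-Gaussian with variance proxy one. Consequently, $\limsup\mathsf E_0\bar{\mathcal L}^2\le(1-u^2)^{-1/2}$.

*Step 4: the error bound.* For any estimator, the error probabilities under $\mathsf P_0$ and under the mixture sum to at least $\mathsf E_0(1\wedge\bar{\mathcal L})$. By the Cauchy–Schwarz inequality,
$$1\le\mathsf E_0(1\wedge\bar{\mathcal L})\;\mathsf E_0[\bar{\mathcal L}(1\vee\bar{\mathcal L})]\le2\,\mathsf E_0(1\wedge\bar{\mathcal L})\;\mathsf E_0\bar{\mathcal L}^2 .$$
The larger error is therefore at least $\frac14\sqrt{1-u^2}-o(1)$. Let $\iota\downarrow0$ and $c'\downarrow c$. ∎

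**Proof of Theorem 4.3.** (i) Condition on preliminary estimates satisfying Lemma A.1. We have $\Theta=\sqrt\lambda\,uv^\top$, where $u=a/\sqrt N$ and $v$ is proportional to $(\sqrt{w_j}\,g_{a,j})_j$. By (A.4) and (A.6),
$$\lambda\ge\kappa,\qquad\lambda\ge C^{-1}T\zeta^2\sqrt{N/D}.$$
Since $N\le T^{2/3}$ and $D\le CT^{1/3}$, Lemma A.2 gives $\eta\le C(N\wedge D)^{-1/2}$. If $T\zeta^2\ge c_1$, it follows that $\eta\sqrt N\le C\lambda$.

By Lemma A.5 and Markov's inequality, there is a constant $c_2>0$ such that $|F^\top u|\ge c_2\|F\|_F$ with probability at least $1/2$. Given such an $F$, the variable $u^\top x$ is normal with standard deviation at least $c_2$, and $\mathsf E|x|^2=1$. Thus, with overall probability at least $1/6$,
$$|u^\top x|\ge c_2/2,\qquad |x|\le2.\tag{A.9}$$
Because $|a_i|\le\sqrt2$, discarding the coordinates with $\sqrt N|x_i|>B$ changes $u^\top x$ by at most $4\sqrt2/B$. This is at most $c_2/4$ for large $B$. Jensen's inequality then gives $\mathsf EO_1\ge c_2/(24B)$.

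If $N\ge T^{1/(2s)}$, then $D\le CN$, so $\eta\sqrt{dD}\le C$. Lemma A.5 applies to the transposed matrices and gives (A.9) for $v$ and $x'$. On that event $\|\hat g\|\le2$, and (A.5) gives
$$|\langle\hat g,g_a\rangle|\ge\frac{c_2}2\Big(\sum_jw_j|g_{a,j}|^2\Big)^{1/2}\ge\frac{c_2}4\|g_a\|.$$

(ii) Use the prior from the proof of Theorem 4.2. Let $y$ be either $\varepsilon/\sqrt N$ or $\theta/\|\theta\|$. For any estimator $\hat y$ of norm at most one, the Cauchy–Schwarz inequality gives, under the mixture,
$$\mathsf E\langle\hat y,y\rangle^2=\mathsf E_0\big\langle\hat y\otimes\hat y,\ \mathsf E_{\rm prior}[\mathcal L\,y\otimes y\mid\mathcal A]\big\rangle\le(1+o(1))\big(\mathsf E[\langle y,y^\circ\rangle^2\mathcal M]\big)^{1/2}.$$
The inner product $\langle y,y^\circ\rangle$ is bounded by one. Its second moment is $1/N$ in the first case and $O(1/\Lambda_*)$ in the second. By (A.8) with some $p>1$ and Hölder's inequality, the right side tends to zero. On $\mathcal A$, the contrast can be chosen so that $|a-\varepsilon|/\sqrt N\to0$, and $g_a$ is proportional to $\theta$. Hence the prior average of $\mathsf E(O_1+O_2)$ tends to zero. ∎

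## Appendix B: Proofs of the technical lemmas

**Proof of Lemma A.1.** Assumptions 1 and 3 give $\Sigma_{ii}(z)\succeq C^{-1}I$. Assumption 2 gives $\|\Sigma_{ij}(z)\|\le C\varrho_{ij}(0)$. Together these bound $\omega$ on both sides.

*The coefficients.* Fix $i$ and one interval $\mathcal J$, of length of order $T^{-1/5}$. For a feasible affine function $b$, let
$$H_b=[\rho_\tau(e_{it}-\delta)-\rho_\tau(e_{it})]\,I(Z_t\in\mathcal J),\qquad \delta=\bar X_{it}^\top(b-b_i)(Z_t).$$
Then $|H_b|\le|\delta|\le C$. The conditional mean of the bracket is $\int_0^\delta[F_i(u)-F_i(0)]\,du$, where $F_i$ is the conditional distribution function of $e_{it}$. By Assumption 3(i), this lies between two positive multiples of $\delta^2$. Hence
$$\mathsf EH_b\asymp\int_{\mathcal J}|b-b_i|^2,\qquad \mathsf EH_b^2\le C\,\mathsf EH_b.$$
The feasible set is a cube of dimension $2(d+1)$, and $H_b$ is Lipschitz in $b$. Apply Bernstein's inequality on a net of mesh $1/T$, with a union bound over subjects and intervals. With probability tending to one, the average of every $H_b$ over $\mathcal T_1$ is within $\frac12\mathsf EH_b+C\log T/n_0$ of its mean.

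Let $b^0$ be the linear interpolant of $b_i$ on $\mathcal J$. It is feasible, and $\sup_{\mathcal J}|b^0-b_i|\le CT^{-2/5}\log T$. Comparing the minimiser with $b^0$ gives $\int_{\mathcal J}|\tilde b_i-b^0|^2\le T^{-1}\log^CT$. Since $\tilde b_i-b^0$ is affine, its squared supremum on $\mathcal J$ is at most $CT^{1/5}$ times this integral. This proves the first bound.

*The matrices $\Omega_i$.* Given $\tilde b_i$, the mean of $\tilde\Omega_i$ is the projection of a function within $C(h+\delta_1)$ of $\Omega_i$. The projection is bounded in supremum norm and reproduces $\Omega_i$ up to $CT^{-2/7}$. Each summand, including the factor $1/(2h)$, has magnitude and variance at most $CT^{3/7}$. Bernstein's inequality at the endpoints of each interval gives the second bound.

*The noise level.* Given the first two bounds, $\tilde\psi_{it}$ is bounded. At any date in $\mathcal T_3$ or in a block,
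$$\mathsf E\big[|\tilde\psi_{it}-\psi_{it}|+|\tilde\psi_{it}-\psi_{it}|^2\mid Z_t\big]\le C\delta_2.\tag{B.1}$$
The preceding argument, with the Lipschitz property of $\Sigma_{ij}$, gives $\max_{i,j}|\tilde s_{ij}-s_{ij}|\le CT^{-1/7}$, where $s_{ij}^2=\int\|\Sigma_{ij}\|_F^2$. Treating retained and discarded entries separately yields
$$\big|\tilde s_{ij}^2I(\tilde s_{ij}>T^{-1/8})-s_{ij}^2\big|\le CT^{-1/8}s_{ij}.$$
Since $\sum_js_{ij}\le C$, the last claim follows. ∎

**Proof of Lemma A.2.** Note that $D\asymp\Lambda\asymp|w|^2$ and $\nu\asymp\sqrt{ND}/T$.

*Bias.* Let $m_i(z)=\mathsf E[\tilde\psi_{it}\mid Z_t=z]$. Expanding the conditional distribution function at zero gives
$$f\,m_i=-(0,I_d)\tilde\Omega_i^{-1}\Omega_i(\tilde b_i-b_i)+O(\delta_1^2)=\beta_i-\tilde\beta_i+O(\delta_1\delta_2),$$
uniformly in $z$. By Bessel's inequality, the common bias $\Delta=\mathsf EM_b-\Theta$ satisfies
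$$\|\Delta\|_F^2\le CN\delta_1^2\delta_2^2/\nu\le T^{-13/35}\sqrt{N/D}\,\log^CT.\tag{B.2}$$

*Covariance.* Write $\chi_{it}=\tilde\psi_{it}-m_i(Z_t)$. Let $\Gamma_\chi$ be the covariance of the array
$$n_1^{-1/2}\sum_{t\in\mathcal B_b}\sqrt{w_j}\,\phi_j(Z_t)\,\chi_{it},$$
and let $\Gamma_m$ be the same with $m_i(Z_t)$ in place of $\chi_{it}$. Since $|m_i|\le C\delta_1$, the covariance inequality for bounded mixing variables gives
$$\operatorname{tr}\Gamma_m\le CND\delta_1^2.\tag{B.3}$$

Consider the block of $\Gamma_\chi$ belonging to subjects $i$ and $i'$. Its contribution from a lag $l\ne0$ consists of coefficients in the basis $\phi_j(z)\phi_{j'}(z')$, multiplied by numbers at most one. The function being expanded is bounded by $C\varrho_{ii'}(l)$, by Assumptions 1 and 2. By Bessel's inequality, this contribution has Frobenius norm at most $C\varrho_{ii'}(l)$. All non-zero lags together therefore contribute $O(\sqrt N)=o(\sqrt N|w|)$ to $\|\Gamma_\chi\|_F$.

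The lag-zero contribution has entries $\sqrt{w_jw_{j'}}\int\phi_j\phi_{j'}\bar\Sigma_{ii'}$, where $\bar\Sigma_{ii'}$ is defined as in (2.4) with $\chi$ in place of $\psi$. By Assumption 2 and (B.1),
$$\|\bar\Sigma_{ii'}(z)\|\le C\varrho_{ii'}(0),\qquad\|\bar\Sigma_{ii'}(z)-\Sigma_{ii'}(z)\|\le C\sqrt{\delta_2}\,\varrho_{ii'}(0).$$
Use $w_jw_{j'}\le(w_j^2+w_{j'}^2)/2$ and Bessel's inequality. The squared Froben ius norm of the whole lag-zero part is at most
$$\int_0^1\Big(\sum_jw_j^2\phi_j^2\Big)\sum_{i,i'}\|\bar\Sigma_{ii'}\|_F^2=(1+o(1))\,|w|^2N\omega^2.$$
To justify the equality, note that the double sum is uniformly $O(N)$. Also, $|w|^{-2}\sum_jw_j^2\phi_j^2\to1$ in $L_1$, by summation by parts and Assumption 4, because the weights decrease and $|w|\to\infty$.

Finally, the $(i,i')$ block of $\Gamma_\chi$ has operator norm at most $C\sum_l\varrho_{ii'}(l)$. These bounds form a symmetric matrix with bounded row sums. We conclude that
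$$\|\Gamma_\chi\|_F\le(1+o(1))\,\omega\sqrt N|w|,\qquad \|\Gamma_\chi\|\le C.\tag{B.4}$$

*Verification of (4.2).* Let $\mathcal C$ be the orthogonal projection that centres the columns. The first condition in (4.2) holds with
$$\Gamma=\frac{\mathcal C\,[(1+J^{-1})\Gamma_\chi+(1+J)\Gamma_m]\,\mathcal C}{(K-\ell)n_1\nu}+\frac K{K-\ell}\,\Delta\otimes\Delta .$$
We have $(K-\ell)n_1\ge(1+o(1))\kappa^{-1/2}T$. By (B.4), the part containing $\Gamma_\chi$ has Frobenius norm at most $\kappa^{-1/2}+o(1)$ and operator norm at most $C/\sqrt{ND}$.

The other two parts have Frobenius norms bounded by their traces. By (B.2) and (B.3), these sum to at most
$$\big(T^{-4/5}\sqrt{ND}+T^{-13/35}\sqrt{N/D}\big)\log^CT\le\big(T^{-2/15}+T^{-4/105}\big)\log^CT,$$
where we used (3.1) and $N\le c_0T$. Hence $\|\Gamma\|_F\le1$ for large $T$, and (4.1) gives the stated $\eta$. Since $N\wedge D\ge T^{1/C}$ and $\ell=O(\log T)$, the last condition in (4.2) also holds. ∎

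**Proof of Lemma A.3.** We first convert the biases into centred noise. Put $\Xi_b^0=\Xi_b-\Delta_b$ and write
$$\Phi(t)=\mathbb U[P](\Xi_1^0+t_1\Delta_1,\dots,\Xi_K^0+t_K\Delta_K)=\sum_Sc_S\prod_{b\in S}t_b.$$
For independent random signs $\varepsilon_b$, the Cauchy–Schwarz inequality gives
$$|\Phi(1,\dots,1)|^2\le(1+1/K)^K\sum_SK^{|S|}|c_S|^2\le3\,\mathsf E_\varepsilon|\Phi(\sqrt K\varepsilon)|^2 .$$
The matrices $\Xi_b'=\Xi_b^0+\sqrt K\varepsilon_b\Delta_b$ are independent and centred, with covariances at most $(K-\ell)\Gamma$.

Write $P(x)=\sum_{m\le\ell}\langle A_m,x^{\otimes m}\rangle$, with symmetric tensors $A_m$. Then
$$\mathbb U[P](\Xi')=\sum_m\binom Km^{-1}\sum_{|S|=m}\Big\langle A_m,\bigotimes_{b\in S}\Xi_b'\Big\rangle .$$
Terms with different $S$ are orthogonal. Tensor products preserve the order of positive semidefinite matrices. Therefore
$$\mathsf E|\mathbb U[P](\Xi')|^2\le\sum_m\binom Km^{-1}(K-\ell)^mA_m^*\Gamma^{\otimes m}A_m\le\sum_mm!\,A_m^*\Gamma^{\otimes m}A_m=\mathsf E|P(G)|^2 .$$
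The final equality is Wick's formula for circular complex Gaussian variables, the identity underlying Bargmann's (1961) isometry. ∎

**Proof of Lemma A.4.** Call the $m$ occurrences of $G$ in $H$ *slots*. Two slots are adjacent if they share a summation index. Orient each chain away from the unit vector to which it is first applied. Give each trace an orientation and a first slot.

By Wick's formula, $\mathsf E\|H\|_F^2$ is a sum over bijections $\varpi$ from the slots of $H$ to those of its conjugate. The term for $\varpi$ is the contraction of a network whose edges are summation indices. Its nodes are as follows.

- Each slot $v$ gives the four-index tensor $\Gamma$, carrying the two indices of $v$ and the two indices of $\varpi(v)$.
- At the first slot of each chain, we absorb the starting unit vector into $\Gamma$. The resulting tensor has Frobenius norm at most $\eta$.
- Each remaining unit vector is a node of norm one.
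- Each free index gives a node $I_N$, of Frobenius norm $\sqrt N$, joining that index to its conjugate copy.

No edge joins a node to itself.

Given an ordering of the nodes, regard each node as a linear map from its edges with earlier nodes to its edges with later nodes. The contraction is a composition of these maps, tensored with identities. Its modulus is therefore at most the product of their operator norms, an argument used for graphs of matrices by Mingo and Speicher (2012). Each operator norm is at most the Frobenius norm of the node. A node $\Gamma$ with exactly one incoming edge has operator norm at most $\eta$.

Call a slot $v$ a *break* if it is not a first slot and $\varpi(v)$ is not adjacent to $\varpi(v^-)$, where $v^-$ is its predecessor. At a break, exactly one edge joins $v$ to $v^-$. The node $v$ has at most three other neighbours. In a uniformly random ordering, the probability that $v^-$ precedes $v$ and all other neighbours follow $v$ is thus at least $3!/5!=1/20$.

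If there are $j$ breaks, some ordering consequently gives at least $j/20$ of them exactly one incoming edge. The term for $\varpi$ has modulus at most
$$\eta^{\,n+j/20}N^{n_{\rm f}/2}.$$

It remains to count the bijections. A given set of $j$ breaks divides the slots into $j+n+n_{\rm t}$ runs. Along a run, successive images under $\varpi$ are adjacent and distinct. They are therefore determined by the first image and a direction. At most $(2m)^{j+n+n_{\rm t}}$ bijections have the given set of breaks. Summing over these sets,
$$\mathsf E\|H\|_F^2\le(2m)^{n_{\rm t}}(2m\eta)^nN^{n_{\rm f}/2}\,(1+2m\eta^{1/20})^m .$$
By (4.2), the last factor is at most $(1+1/\ell)^\ell<3$. ∎

**Proof of Lemma A.5.** By Lemma A.3, applied entrywise, it suffices to prove both bounds with $F$ replaced by $[(\Theta+G)(\Theta+G)^\top]^k$. Expand this matrix into words, and put $\sigma=\sqrt\lambda$.

For the first bound, the word containing only $\Theta$ contributes $\lambda^k$ to $u^\top Fu$. Every other word contributes a product of $n\ge1$ closed chains, with coefficient at most $\lambda^k$. At most $\ell^{2n}$ words have a given $n$. By Lemma A.4, their sum has $L_2$ norm at most
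$$\sqrt3\,\lambda^k\sum_{n\ge1}(\ell^2\sqrt{2\ell\eta})^n\le C\lambda^k\ell^{5/2}\sqrt\eta.$$

For the second bound, each entry of the word containing only $G$ is a closed chain. This word has expected squared Frobenius norm at most $3N^2\le3\lambda^{2k}$.

Any other word begins with $i\ge0$ copies of $G$, ends with $j\ge0$ copies, and has $n\ge0$ interior runs of $G$. The interior runs are closed chains, and each non-empty outer run is a free chain. The coefficient is at most $\lambda^k\sigma^{-i-j}$. Let $m$ be the degree of the word in $G$. Since $\eta\sqrt N\le A_0\sigma^2$, Lemma A.4 bounds its root mean squared Frobenius norm by
$$C\lambda^k\,(1+m)\,\sigma^{-(i-1)_+-(j-1)_+}\,(2\ell\eta)^{n/2}.$$
For $n=0$, there is at most one word for each $(i,j)$, and $m=i+j$. Because $\sigma\ge\sqrt\kappa>1$, these bounds sum to at most $C\lambda^k$.

For $n\ge1$, there are at most $\ell^{2n}$ words for each $(i,j)$, and $m\le\ell$. By (4.2),
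$$(1+\ell)\sum_{n\ge1}(\ell^2\sqrt{2\ell\eta})^n\le1,$$
so these bounds also sum to at most $C\lambda^k$. Minkowski's inequality completes the proof. ∎
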